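# A Line and a Parabola: A Short Proof of the First-Order Bias of Calibrated Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

A coupling can be learned by scaling a score matrix to empirical marginals and evaluating the result on observed pairs. The same pairs then enter both steps, which biases the objective. The main theorem of the PACT paper computes this bias to first order when unpaired observations also contribute to the marginals. This note proves that theorem more simply, under the same assumptions and with the same uniformity. We vary the weight given to the unpaired sample. As a function of this weight, the centered and rescaled expected transport value converges to a parabola. Gibbs' inequality then identifies the bias as the intercept of a tangent to that parabola. The proof requires no envelope theorem, gradient expansion, exponential tail estimate, or bound on the loss of atypical batches.

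## 1 Introduction

Paired observations show how two outcomes depend on each other, but they are often scarcer than observations of either outcome alone. Pair-Aligned Conditional Transport (PACT; Anonymous, 2026) uses both kinds of data. It pools them to estimate marginals, calibrates a score matrix to those marginals, and computes a likelihood on the pairs. Theorem 1 of that paper gives the leading bias of this objective and underlies its results on bias reversal and bias correction.

The difficulty is that calibration and evaluation use different but overlapping samples. The original proof expresses the loss through the transport value and its gradient at the random pooled marginals. It expands both, tracks the overlap through two covariance formulas, and treats atypical batches separately. Can the bias be obtained from the transport value alone?

It can, once the pooling weight is treated as a variable. The argument has three parts:

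1. **A supporting line.** In every batch, the loss is determined by a line that lies above the transport value and touches it at the actual pooling weight. This holds even when some categories are unobserved.
2. **A limiting parabola.** The transport value is a bounded function of a weighted sum of two independent sample means. A single Taylor expansion shows that its leading bias is quadratic in the weight.
3. **The bias as an intercept.** The expected supporting line must converge to the tangent of the parabola. The intercept of that tangent gives the PACT coefficient.

## 2 Related Work

**Calibrated likelihood.** Theorem 1 and Corollary 1 below are due to Anonymous (2026), whose Appendix B.2 contains the only earlier proof known to us. We keep two standard ingredients of that proof: the exponential form of the calibrated plan (Ireland & Kullback, 1968; Csiszár, 1975) and a moment bound for sample means. Both are proved here. The split correction is a jackknife (Quenouille, 1956; Dhaene & Jochmans, 2015).

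**Empirical transport and moment expansions.** Klatt et al. (2020) derive limit laws for regularized plans on finite spaces through the implicit function theorem. González-Sanz et al. (2026) bound the bias of regularized transport costs under independent endpoint sampling, partly by convexity arguments. The quantity studied here is a likelihood evaluated on part of the calibration sample. Our only probabilistic tool is the classical expansion for the mean of a bounded smooth function of sample averages (Cramér, 1946, §27.7; Hurt, 1976).

**Supporting lines and limits of derivatives.** Reading a logarithmic loss as a supporting hyperplane of an entropy is familiar from proper scoring rules (Savage, 1971; Hendrickson & Buehler, 1971). Passing from convergence of concave functions to convergence of their slopes is known in statistical mechanics as Griffiths' lemma (Griffiths, 1964; see also Rockafellar, 1970, §§24–25). Our contribution is to apply these two ideas to the pooling weight. The instances needed are proved directly.

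## 3 Calibration Bias from a Supporting Line

### 3.1 Preliminary

**Marginals and samples.** Let $\pi^\star$ be an $m\times n$ probability matrix with strictly positive marginals $p,q$. Entries of $\pi^\star$ may vanish. We identify a pair of marginals $s=(s^X,s^Y)\in\Delta_m\times\Delta_n$ with its free coordinates, obtained by deleting the last entry of each vector. Write $\Gamma(s)$ for its set of couplings and $r$ for the true pair $(p,q)$.

A batch consists of $b$ draws from $\pi^\star$, $u=\rho b$ draws from $p$, and $u$ draws from $q$, all independent. Let $\eta$ be the empirical law of the pairs, $z$ its marginals, and $v$ the frequencies of the unpaired draws. Put

$$
r_t=(1-t)z+tv\quad(0\le t\le1),\qquad \lambda=\frac{\rho}{1+\rho}. \tag{1}
$$

The pooled marginals are $\widehat r=(\widehat p,\widehat q)=r_\lambda$. When $\rho=0$, only $t=0$ is used, and all terms arising from $v$ are omitted.

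**Calibration.** Let $f_\theta\in\mathbb R^{m\times n}$ be the score matrix divided by the temperature. The calibrated plan with marginals $s$ is the unique maximizer in

$$
\Phi_\theta(s)=\max_{P\in\Gamma(s)}\big\{\langle P,f_\theta\rangle-\mathrm{KL}\big(P\,\|\,s^X(s^Y)^\top\big)\big\}.
$$

We work with the entropy form of this problem. For any finite score matrix $f$, let

$$
\Psi_f(s)=\max_{P\in\Gamma(s)}\langle P,f-\log P\rangle ,
$$

where cells of zero mass are omitted from sums. For the same score, the two objectives differ by the sum of the entropies of $s^X$ and $s^Y$, so they have the same maximizer. For the zero score, the maximizer is the product coupling and $\Psi_0(s)$ is that sum of entropies. Hence

$$
\Phi_\theta=\Psi_{f_\theta}-\Psi_0. \tag{2}
$$

### 3.2 The calibrated objective

Let $\widehat\Pi_f$ be the maximizer for score $f$ and marginals $\widehat r$, and let

$$
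N(f)=-\langle\eta,\log\widehat\Pi_f\rangle
$$

be the negative log-likelihood of the pairs. The parameter-independent term discarded in the PACT analysis is $-(z^X)^\top\log\widehat p-(z^Y)^\top\log\widehat q$, which is exactly $N(0)$. Its empirical and population objectives are therefore

$$
\widehat{\mathcal L}_{b,u}(\theta)=N(f_\theta)-N(0),\qquad
\mathcal R_\infty(\theta)=\Phi_\theta(r)-\langle\pi^\star,f_\theta\rangle. \tag{3}
$$

### 3.3 Sampling structure and bias

Let $\Sigma_p,\Sigma_q,\Sigma_{pq}$ be the matrices $\operatorname{diag}(p)-pp^\top$, $\operatorname{diag}(q)-qq^\top$ and $\pi^\star-pq^\top$, each with its last row and column deleted. Set

$$
D=\begin{pmatrix}\Sigma_p&0\\0&\Sigma_q\end{pmatrix},\qquad
O=\begin{pmatrix}0&\Sigma_{pq}\\\Sigma_{pq}^\top&0\end{pmatrix},\qquad
H_\theta=\nabla_s^2\Phi_\theta(r).
$$

The category indicators of an aligned pair have covariance $D+O$, and those of two independent endpoints have covariance $D$. Thus $z$ and $v$ are independent, both have mean $r$, and

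$$
\operatorname{Cov}(z)=\frac{D+O}{b},\qquad \operatorname{Cov}(v)=\frac{D}{\rho b}. \tag{4}
$$

**Theorem 1** (First-order minibatch bias; Anonymous, 2026)**.** *Fix $\rho\ge0$ and a compact parameter neighborhood $\Theta$. Suppose that the joint derivatives of $f_\theta$ and $\Phi_\theta(s)$ up to order three are continuous and uniformly bounded for $\theta\in\Theta$ and $s$ near $r$. Then, uniformly in $\theta\in\Theta$,*

$$
\mathbb E\widehat{\mathcal L}_{b,\rho b}(\theta)=\mathcal R_\infty(\theta)+\frac{A_\rho(\theta)}b+o(b^{-1}),
$$

*where*

$$
A_\rho(\theta)=\frac12\left[\frac{\operatorname{tr}(H_\theta D)}{1+\rho}+\frac{1+2\rho}{(1+\rho)^2}\operatorname{tr}(H_\theta O)\right].
$$

### 3.4 The line and the parabola

By (2) and (3), it is enough to expand $\mathbb EN(f)$ for $f$ in the family $\mathcal F=\{0\}\cup\{f_\theta:\theta\in\Theta\}$ and subtract. Two facts give the expansion. The first is deterministic.

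**Lemma 1** (Supporting line)**.** *For every batch and finite score $f$, there is an affine function $T$ of the marginals such that*

$$
N(f)=T(z)-\langle\eta,f\rangle,\qquad
T(r_\lambda)=\Psi_f(r_\lambda),\qquad
T(r_t)\ge\Psi_f(r_t)\ \text{ for all }t.
$$

The second involves only the optimal value.

**Lemma 2** (Limiting parabola)**.** *Under the assumptions of Theorem 1, put $J=\nabla^2\Psi_f(r)$ and*

$$
g_b(t)=b\,\big[\mathbb E\Psi_f(r_t)-\Psi_f(r)\big],\qquad
g(t)=\frac{(1-t)^2}{2}\operatorname{tr}\big(J(D+O)\big)+\frac{t^2}{2\rho}\operatorname{tr}(JD).
$$

*Then $g_b(t)=g(t)+\mathcal O(b^{-1/2})$, uniformly in $t$ and $f\in\mathcal F$.*

After taking expectations, centering and rescaling, Lemma 1 gives a line above $g_b$ that touches it at $\lambda$. Its value at $0$ is $b$ times the bias of $N(f)$. Lemma 2 forces this value to converge to $g(\lambda)-\lambda g'(\lambda)$. Appendix A contains the complete proofs.

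### 3.5 The split correction

Suppose $b$ and $u$ are even. Divide each of the three samples into its first and second halves, and let $\widehat{\mathcal L}^{(1)},\widehat{\mathcal L}^{(2)}$ be the objectives of the two resulting batches.

**Corollary 1** (Split correction; Anonymous, 2026)**.** *In the setting of Theorem 1, uniformly on $\Theta$,*

$$
\mathbb E\Big[2\widehat{\mathcal L}_{b,\rho b}-\tfrac12\big(\widehat{\mathcal L}^{(1)}+\widehat{\mathcal L}^{(2)}\big)\Big]=\mathcal R_\infty+o(b^{-1}).
$$

Indeed, each half has the same ratio $\rho$, so the first-order term is $2A_\rho/b-A_\rho/(b/2)=0$.

## 4 Conclusion

The first-order bias of calibrated likelihood is determined by the ordinary plug-in bias of the transport value along the segment joining the paired and unpaired marginals. The two weights in $A_\rho$ come from drawing a tangent at the weight used for calibration, $t=\lambda$, and evaluating it at the weight used for supervision, $t=0$.

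## Supplementary Materials

## A Proofs for the Bias Expansion

There are finitely many batches of each size, so all expectations are finite sums. Constants may depend on the fixed $\rho$, but not on $b$, $t$ or $f\in\mathcal F$.

### A.1 Proof of Lemma 1

Write $\widehat\Pi=\widehat\Pi_f$ and $B=\{(i,j):\widehat p_i\widehat q_j>0\}$. The plan $\widehat\Pi$ is positive on $B$. Otherwise, mixing it with $\widehat p\widehat q^\top$ at a small weight $\varepsilon$ would gain order $\varepsilon\log(1/\varepsilon)$ in the objective and lose only $\mathcal O(\varepsilon)$.

The Lagrange condition for the marginal constraints therefore gives $f_{ij}-\log\widehat\Pi_{ij}=\alpha_i+\beta_j$ on $B$. Set $\alpha_i$ and $\beta_j$ to zero at unobserved categories, and define $T(s)=\alpha^\top s^X+\beta^\top s^Y$. For every $P\in\Gamma(s)$ supported in $B$, Gibbs' inequality $\mathrm{KL}(P\|\widehat\Pi)\ge0$ gives

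$$
T(s)=\langle P,f-\log\widehat\Pi\rangle\ \ge\ \langle P,f-\log P\rangle .
$$

The three claims follow by taking $P$ to be $\eta$, then $\widehat\Pi$, then the maximizer defining $\Psi_f(r_t)$. Each is supported in $B$, because its marginals charge only observed categories. ∎

### A.2 Proof of Lemma 2

For all $s\in\Delta_m\times\Delta_n$,

$$
\Psi_f(s)=\Psi_f(r)+\nabla\Psi_f(r)^\top(s-r)+\tfrac12(s-r)^\top J(s-r)+\mathcal O(\|s-r\|^3). \tag{5}
$$

On a fixed small ball around $r$, this is Taylor's theorem. It applies uniformly by (2), the assumption on $\Phi_\theta$, and the smoothness of the entropy $\Psi_0$ at positive marginals. Outside the ball, $\|s-r\|$ is bounded below and all other terms are bounded, since $|\Psi_f|\le\|f\|_\infty+\log(mn)$ and $\mathcal F$ is bounded.

An average of $k$ independent centered variables in $[-1,1]$ has fourth moment at most $[k+3k(k-1)]/k^4\le3/k^2$. Applying this to the coordinates of $z-r$ and $v-r$ gives

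$$
\mathbb E\|r_t-r\|^3\le\big(\mathbb E\|r_t-r\|^4\big)^{3/4}=\mathcal O(b^{-3/2}).
$$

Now take expectations in (5) at $s=r_t$. The linear term vanishes. By independence and (4), the quadratic term has mean

$$
\tfrac12\operatorname{tr}\Big(J\big[(1-t)^2\operatorname{Cov}(z)+t^2\operatorname{Cov}(v)\big]\Big)=\frac{g(t)}{b}.\qquad∎
$$

### A.3 Proof of Theorem 1

**The expected line.** For $f\in\mathcal F$, let $\ell_b(t)=b\,[\mathbb ET(r_t)-\Psi_f(r)]$. This is an average of affine functions of $t$, so it is affine. Lemma 1 and $\mathbb E\eta=\pi^\star$ give $\ell_b\ge g_b$, $\ell_b(\lambda)=g_b(\lambda)$, and

$$
\mathbb EN(f)=\Psi_f(r)-\langle\pi^\star,f\rangle+\frac{\ell_b(0)}b. \tag{6}
$$

**Its slope.** Suppose $\rho>0$, so that $0<\lambda<1$. Since $\ell_b$ lies above $g_b$ and touches it at $\lambda$, its slope $\sigma_b$ satisfies

$$
\frac{g_b(\lambda+h)-g_b(\lambda)}h\ \le\ \sigma_b\ \le\ \frac{g_b(\lambda)-g_b(\lambda-h)}h
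$$

for $0<h\le\min(\lambda,1-\lambda)$. The function $g$ is quadratic with uniformly bounded coefficients. By Lemma 2, both bounds therefore equal $g'(\lambda)+\mathcal O(h+b^{-1/2}/h)$. Taking $h=b^{-1/4}$ for large $b$ yields $\sigma_b=g'(\lambda)+\mathcal O(b^{-1/4})$.

**Its intercept.** It follows that $\ell_b(0)=g_b(\lambda)-\lambda\sigma_b$ converges, uniformly in $f$, to

$$
\begin{aligned}
g(\lambda)-\lambda g'(\lambda)
&=\frac{1-\lambda^2}{2}\operatorname{tr}\big(J(D+O)\big)-\frac{\lambda^2}{2\rho}\operatorname{tr}(JD)\\
&=\frac12\left[\frac{\operatorname{tr}(JD)}{1+\rho}+\frac{1+2\rho}{(1+\rho)^2}\operatorname{tr}(JO)\right].
\end{aligned} \tag{7}
$$

If $\rho=0$, then $\lambda=0$, and Lemma 2 gives $\ell_b(0)=g_b(0)\to\frac12\operatorname{tr}(J(D+O))$ uniformly. This agrees with the last line of (7).

Finally, subtract (6) for $f=0$ from (6) for $f=f_\theta$. By (2) and (3), the left side becomes $\mathbb E\widehat{\mathcal L}_{b,\rho b}(\theta)$ and the leading term becomes $\mathcal R_\infty(\theta)$. Expression (7) is linear in $J$, and the two Hessians differ by $H_\theta$. The remaining term is thus $A_\rho(\theta)/b+o(b^{-1})$, uniformly on $\Theta$. ∎

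## B Discussion and Limitations

### B.1 What the argument removes

Table 1 compares the two proofs. The step added here is the pair of difference quotients in Appendix A.3. It replaces all analysis of the random potentials $\alpha,\beta$, which are never differentiated, expanded or bounded.

Table 1: Ingredients of the two proofs.

| Task | PACT, Appendix B.2 | This note |
|---|---|---|
| Relate loss to value | Envelope theorem at interior marginals | Gibbs' inequality in every batch |
| Expand | Value and gradient, with a mixed remainder | Value only |
| Account for shared data | $\operatorname{Cov}(\widehat r)$ and $\operatorname{Cov}(z,\widehat r)$ | Covariance of an independent sum |
| Handle atypical batches | Exponential tail and a uniform bound on the likelihood | Included in (5), since entropy is at most $\log(mn)$ |

### B.2 Limitations

The proof gives a uniform remainder $\mathcal O(b^{-5/4})$, which implies the $o(b^{-1})$ asserted by Theorem 1. The intermediate Taylor estimates in the original proof have the sharper order $\mathcal O(b^{-3/2})$. The PACT paper also differentiates its expansion in $\theta$ to study the displacement of minimizers. That result is separate from Theorem 1 and is not reproved here.
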